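# DOMINATION BETWEEN NOISY TREES AND MAXIMUM FLOWS

Claude

*Autonomous unpublished manuscript*

> A bit is sent from the root of a finite tree to its leaves through independent binary symmetric channels. One such noisy tree *dominates* another if the leaf values of the second can be simulated from those of the first, without knowledge of the bit. Evans, Kenyon, Peres and Schulman showed that every noisy tree is dominated by its "stringy" version, and asked how this order is related to the domination order of Pemantle and Peres. We determine, up to a bounded number of copies, which trees can replace the stringy tree. For trees $T$ and $T'$ with all their leaves at one common level, let $\kappa$ be the supremum, over level-dependent edge capacities, of the ratio of the maximum flow in $T'$ to that in $T$. The number of copies of $T$ needed to dominate $T'$ for all level-dependent noise is at least $\kappa$ and at most $\lceil K\kappa\rceil$, where $K$ is an absolute constant. Consequently, if $T$ dominates $T'$ in the sense of Pemantle and Peres, then $K$ copies of $T$ dominate $T'$ for all such noise. Examples show that one copy need not suffice, and that the converse fails for every fixed number of copies. The main ingredient is a lower bound, sharp up to an absolute constant, for all Rényi divergences of order at least $1/2$ in a noisy tree. It also shows that every noisy tree is equivalent, up to $K$ copies, to a family of independent votes.

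*AMS subject classifications.* Primary 60K35; secondary 62B15, 94A17.

*Key words and phrases.* Tree, Ising model, Blackwell order, maximum flow, Rényi divergence, capacity.

## 1. Introduction

Let $T$ be a finite tree with root $\rho$ and set of leaves $W\not\ni\rho$. Give the root a uniform spin $\sigma_\rho\in\{\pm1\}$. Each other vertex $v$ independently copies the spin of its parent with probability $(1+\theta_v)/2$, and takes the opposite spin otherwise. Throughout, the *biases* $\theta_v$ lie in $(0,1)$. A tree equipped with biases is a *noisy tree*. Write $\mathbf P_\pm$ for the law of $\sigma_W$ given $\sigma_\rho=\pm1$.

Following Evans, Kenyon, Peres and Schulman [8], say that a noisy tree $T$ *dominates* a noisy tree $T'$ if a single stochastic matrix carries $\mathbf P_+$ to $\mathbf P'_+$ and $\mathbf P_-$ to $\mathbf P'_-$. The leaves of $T$ are then at least as useful as those of $T'$ in every decision problem concerning the root.

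Theorem 6.1 of [8] states that $T$ is dominated by the *stringy tree* $\widehat T$, obtained by making the root-leaf paths of $T$ edge disjoint. This comparison locates the reconstruction threshold, but it can be very wasteful. For a tall binary tree with small constant noise, $\widehat T$ reveals the root almost perfectly, which no fixed number of copies of $T$ can do. We ask how far $\widehat T$ can be reduced.

We begin with noise that depends only on the level. A tree has *height* $n$ if all its leaves are at distance $n\ge1$ from the root. A *noise profile* $(\theta_1,\dots,\theta_n)\in(0,1)^n$ assigns the bias $\theta_k$ to every vertex of the $k$th level $T_k$. Let $jT$ consist of $j$ copies of $T$ joined at their roots. For trees $T,T'$ of height $n$, define
$$N(T,T'):=\min\{j\ge 1:\ jT\text{ dominates }T'\text{ for every noise profile}\}.$$
For $c\in(0,\infty)^n$, let $F(T,c)$ be the maximum flow from the root to the leaves when each edge entering level $k$ has capacity $c_k$. Set
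$$\kappa(T,T'):=\sup_c\frac{F(T',c)}{F(T,c)} .$$

**THEOREM 1.1.** *There is an absolute constant $K$ such that any two trees $T,T'$ of the same height satisfy*
$$\kappa(T,T')\le N(T,T')\le\lceil K\kappa(T,T')\rceil .$$

The constant does not depend on the height or the degrees. We take it to be an integer large enough for all the statements below. The value given by the proof is enormous, and the best one remains unknown. It exceeds 1, even if only large values of $\kappa$ are considered (Example 8.1).

A second order on trees was introduced by Pemantle and Peres [15]. Label the nonroot vertices with independent uniform variables in $[0,1]$. For trees of height $n$, say that $T$ *path-dominates* $T'$ if, for every Borel set $\mathcal B\subset[0,1]^n$, the tree $T$ is at least as likely as $T'$ to contain a root-leaf path whose label sequence lies in $\mathcal B$. The last unsolved problem of [8] asks for the relation between the two orders.

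**THEOREM 1.2.**

(i) *If $T$ and $T'$ have the same height and $T$ path-dominates $T'$, then $KT$ dominates $T'$ for every noise profile.*

(ii) *There are trees $T,T'$ of height 2 such that $T$ path-dominates $T'$, yet for every noise profile the optimal probability of reconstructing the root is strictly larger in $T'$.*

(iii) *For every $j$ there are trees $T,T'$ of height 3 such that $T$ dominates $T'$ for every noise profile, but $jT$ does not path-dominate $T'$.*

Thus neither order implies the other, and exactly one of the implications is restored by allowing a bounded number of copies. All three statements remain true if only constant noise profiles are considered.

The proofs rest on estimates for arbitrary noisy trees, in which the biases may vary from edge to edge and the leaves may lie at different depths. Let $h:=\frac12\log(\mathbf P_+/\mathbf P_-)$, a function of $\sigma_W$, and put
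$$d_T(s):=\frac1{s-2}\log\mathbf E_+e^{(s-2)h}\qquad(s\ge1),\tag{1}$$
with $d_T(2):=\mathbf E_+h$. Then $2d_T(s)$ is the Rényi divergence of order $s/2$ between $\mathbf P_+$ and $\mathbf P_-$.

We estimate $d_T$ by two classical quantities. For $A\subset W$, let $e^{-\pi(A)}$ be the probability that $\rho$ is not connected to $A$ when the edge above each $v$ is independently retained with probability $\theta_v^2$. For $B\subset W$, define $y(B)$ by $\tanh y(B)=\mathbf E[\sigma_\rho\mid\sigma_B\equiv1]$. Set
$$M_T(s):=\min_{A\subset W}\{s\,\pi(A)+y(W\setminus A)\}.\tag{2}$$

**THEOREM 1.3.** *For every noisy tree $T$ and every $s\ge1$,*
$$\frac{M_T(s)}{648}\le d_T(s)\le M_T(s).$$

The lower bound uses a weighted vote, as in [8], but the weights come from a nonlinear equilibrium flow that depends on $s$. Because the estimate is uniform in $s$, the function $M_T$ determines the position of $T$ in the domination order up to a constant factor. A *star* is a noisy tree of height 1. Stringy trees are equivalent to stars, since biases multiply along a path.

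**THEOREM 1.4.** *There is an absolute constant $K_0$ such that the following hold for all noisy trees $T,T'$.*

(i) *If $T$ dominates $T'$, then $M_{T'}(s)\le648M_T(s)$ for all $s\ge1$. Conversely, if $M_T(s)\ge K_0M_{T'}(s)$ for all $s\ge1$, then $T$ dominates $T'$.*

(ii) *There is a star $S$ such that $S$ dominates $T$ and $KT$ dominates $S$.*

By part (ii), comparison with independent votes loses only a bounded number of copies, provided the votes are chosen correctly.

Next, let $\Delta$ be the total variation distance between $\mathbf P_+$ and $\mathbf P_-$, so that the optimal reconstruction probability is $(1+\Delta)/2$.

**COROLLARY 1.5.** *There is an absolute constant $\eta\in(0,1)$ such that every noisy tree satisfies*
$$q\le1-\Delta^2\le q^{\eta},\qquad\text{where } q:=e^{-\pi(W)}.$$

The left-hand inequality is known; see Section 2.1. Let $\mathscr R$ be the effective resistance from $\rho$ to $W$ when the edge above $v$ has resistance $(1-\theta_v^2)\Theta_v^{-2}$, where $\Theta_v$ is the product of the biases on the path from $\rho$ to $v$. Lyons [10] proved that $1\le(1-q)(1+\mathscr R)\le2$. The corollary therefore gives
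$$\frac{\eta}{1+\mathscr R}\le\Delta^2\le\frac2{1+\mathscr R}.$$
So the lower bound $\Delta\ge(1+\mathscr R)^{-1}$ of [8] can be raised to a constant times its square root, and no further.

*Symmetric trees.* If $T$ is spherically symmetric, then $F(T,c)=\min_kc_k|T_k|$, and hence $\kappa(T,T')=\max_k|T'_k|/|T_k|$. Every level of the stringy tree of $T'$, other than the root, has $|T'_n|$ vertices. By Theorem 1.1 it can be replaced by $K$ copies of any spherically symmetric tree with $|T_k|\ge|T'_k|$ for all $k$. Rounding up to powers of 2 gives such a tree with $|T_k|<2|T'_k|$.

*Organization.* Section 2 describes earlier work. In Section 3 we construct the equilibrium flow and derive Theorem 1.1 from the estimates for arbitrary noisy trees. Section 4 lists the facts about statistical experiments that we need. The two halves of Theorem 1.3 are proved in Sections 5 and 6. Section 7 proves Theorem 1.4 and Corollary 1.5, and Section 8 proves Theorem 1.2. Section 9 contains remarks and questions.

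## 2. Background

**2.1. Broadcasting and capacities.** The reconstruction threshold was found for regular trees by Bleher, Ruiz and Zagrebnov [5], and for general trees in [8]. The information percolation bound of Abbe and Boix-Adserà [1] (see also Polyanskiy and Wu [17]) gives, on a noisy tree,
$$\mathbf E\big[\mathbf E(\sigma_\rho\mid\sigma_W)^2\big]\le1-q.\tag{3}$$
Gu, Roozbehani and Polyanskiy [9] used channel comparisons to study regular trees near the threshold.

The work closest to Theorem 1.3 is that of Pemantle and Peres [16]. For biases bounded away from 0 and 1, they bounded $\mathbf E_+h$ from above by an $L^2$ capacity, and showed that $y(W)$ is comparable to an $L^3$ capacity. These results concern $s=2$ and $s=\infty$. Their link between concave recursions and capacities is the source of Lemma 3.1 below. To decide domination we need every $s$, with constants independent of the biases.

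**2.2. Tree-indexed processes.** Benjamini and Peres [3] showed that the stringy tree path-dominates the original tree. Theorem 1 of [15] states that a spherically symmetric tree path-dominates every tree whose levels are no larger than its own. That paper also identifies path domination at height 2, and shows by an example of height 3 that earlier branching does not imply path domination. Our Theorem 1.2(iii) amplifies this example.

Lyons, Pemantle and Peres [11] compared effective conductance with the expected maximum flow under independent exponential edge capacities. We adapt this idea in Section 3, with one random capacity for each level.

**2.3. Comparison of experiments.** Domination is an instance of the order of Blackwell [4]. Mu, Pomatto, Strack and Tamuz [14] proved that, for generic binary experiments, Rényi divergences decide this order in large samples. Lemma 7.1 is a statement about a single sample, under a growth condition. Its proof passes from moments to tails through the Paley–Zygmund inequality, a device used in [6], among other places.

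For a star, (2) is essentially the interpolation functional between $\ell^1$ and $\ell^2$ with which Montgomery-Smith [12] described Rademacher sums. Comparison with a Gaussian shift, which we use in Section 6, is also the basis of Gaussian differential privacy [7].

## 3. Equilibrium flows and proof of Theorem 1.1

Write $v\to u$ if $u$ is a child of $v$, and $v\le w$ if $v\ne\rho$ lies on the path from $\rho$ to $w$. Put $r_v:=1-\theta_v^2$ and $\Theta_\rho:=1$. A *flow* is a function $\mu\ge0$ on the vertices with $\mu(v)=\sum_{v\to u}\mu(u)$ for $v\notin W$. It is determined by its values on $W$, and its strength is $|\mu|:=\mu(\rho)$.

Let $\pi_v$ and $y_v$ denote $\pi(A)$ and $y(B)$ computed in the subtree rooted at $v$. At a leaf, each equals $\infty$ if the leaf belongs to the set in question, and 0 otherwise. At the other vertices, independence and Bayes' rule give the standard recursions (see [16], Sections 3 and 4)
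$$\pi_v=\sum_{v\to u}g_u(\pi_u),\qquad y_v=\sum_{v\to u}f_u(y_u),\tag{4}$$
where
$$g_u(p):=-\log\big(1-\theta_u^2(1-e^{-p})\big)=\theta_u^2\int_0^p\frac{dt}{1+r_u(e^t-1)},\tag{5}$$
$$f_u(y):=\operatorname{artanh}(\theta_u\tanh y)=\theta_u\int_0^y\frac{dt}{1+r_u\sinh^2t}.\tag{6}$$

The second recursion, started from the values $\pm\infty$ according to the leaf spins, computes $h$. Since $f_u$ is odd and increasing, $\max h=y(W)$. By (2) and (4), $M_T(s)$ is nondecreasing, $M_T(s)/s$ is nonincreasing, and $M_T$ is additive when trees are joined at their roots.

Call a function $\psi$ on $[0,\infty)$ *admissible* if it is convex and strictly increasing, with $\psi(0)=0$.

**LEMMA 3.1.** *Let $\psi_v$, $v\neq\rho$, be admissible, and let $A\subset W$. Suppose that numbers $X_v\in[0,\infty]$ and $Y_v\ge0$ satisfy $X_w=0$ for $w\in W\setminus A$, and*
$$X_v\le\sum_{v\to u}Y_u\quad(v\notin W),\qquad Y_v\le\min\Big\{\int_0^{X_v}\frac{dt}{1+\psi_v(t)},\ 3\psi_v^{-1}(1)\Big\}\quad(v\ne\rho).$$
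*If a flow $\nu$ satisfies $\sum_{v\le w}\psi_v(\nu(v))\ge1$ for every $w\in A$, then $X_\rho\le9|\nu|$.*

PROOF. We first show that $Y_v>0$ implies
$$\psi_v(Y_v/9)\le1-Y_v/X_v.\tag{7}$$
Omit the subscripts. We have $\psi(Y/3)\le1$, which settles the case $X=\infty$. If $X<\infty$, then $Y\le X$ gives
$$1-\frac YX\ge\frac1X\int_{X/3}^X\frac{\psi(t)\,dt}{1+\psi(t)}\ge\frac23\cdot\frac{\psi(Y/3)}{1+\psi(Y/3)}\ge\frac{\psi(Y/3)}3\ge\psi(Y/9).$$

Put $\lambda_v:=9\nu(v)/X_v$ whenever $X_v>0$. If the conclusion fails, then $\lambda_\rho<1$. Suppose that $v\notin W$, $X_v>0$ and $\lambda_v<1$. Since $\sum_{v\to u}9\nu(u)\le\lambda_v\sum_{v\to u}Y_u$, some child $u$ has $Y_u>0$ and $9\nu(u)\le\lambda_vY_u$. Then $X_u>0$, and convexity and (7) yield
$$\psi_u(\nu(u))\le\lambda_v\psi_u(Y_u/9)\le\lambda_v(1-Y_u/X_u)\le\lambda_v-\lambda_u .$$
In particular $\lambda_u<1$. Iterating from the root, we reach a leaf $w$ with $X_w>0$ and $\sum_{v\le w}\psi_v(\nu(v))\le\lambda_\rho<1$. This leaf lies in $A$, a contradiction. $\square$

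Fix $s\ge1$ and consider the admissible functions
$$a_v(t):=r_v\big(e^{t/\Theta_v^2}-1\big),\qquad b_v(t):=r_v\sinh^2(t/\Theta_v),\qquad\psi_v(t):=a_v(t/s)+b_v(t).\tag{8}$$
The *equilibrium flow* $\mu$ is the flow maximizing
$$|\mu|-\sum_{v\ne\rho}\int_0^{\mu(v)}\psi_v(t)\,dt .$$
It exists because this expression tends to $-\infty$ as $|\mu|\to\infty$. Differentiating with respect to $\mu(w)$ shows that for every leaf $w$,
$$\sum_{v\le w}\psi_v(\mu(v))\ge1,\quad\text{with equality if }\mu(w)>0.\tag{9}$$
Multiplying by $\mu(w)$ and summing, we obtain
$$\sum_{v\ne\rho}\mu(v)\psi_v(\mu(v))=|\mu|.\tag{10}$$

Theorem 1.3 is contained in the following statement.

**THEOREM 1.3′.** *For every noisy tree and every $s\ge1$, the equilibrium flow satisfies*
$$\frac{|\mu|}{18}\le d_T(s)\le M_T(s)\le36|\mu|.\tag{11}$$

The first two inequalities are proved in Sections 5 and 6. We prove the third now.

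Let $A$ be the set of leaves $w$ with $\sum_{v\le w}a_v(\mu(v)/s)\ge1/2$, and let $B:=W\setminus A$. By (9) and convexity,
$$\sum_{v\le w}a_v(2\mu(v)/s)\ge1\quad(w\in A),\qquad\sum_{v\le w}b_v(2\mu(v))\ge1\quad(w\in B).$$

By (4) and (5), the numbers $X_v:=\Theta_v^2\pi_v$ satisfy $X_v=\sum_{v\to u}Y_u$, where $Y_u:=\int_0^{X_u}dt/(1+a_u(t))$. To check the remaining hypothesis of Lemma 3.1, define $t_0$ by $r_u(e^{t_0}-1)=1$. Then $t_0\ge\log2$, and $r_u(e^t-1)\ge e^{t-t_0}$ for $t\ge t_0$. Hence
$$Y_u\le\Theta_u^2(t_0+1)\le3\Theta_u^2t_0=3a_u^{-1}(1).$$
The lemma gives $\pi(A)\le18|\mu|/s$.

Likewise, $X_v:=\Theta_vy_v$ satisfies the same recursion with $b_u$ in place of $a_u$. If $t_1:=b_u^{-1}(1)$, then $b_u(t)\ge(t/t_1)^2$ for $t\ge t_1$, so now $Y_u\le2t_1$. The lemma gives $y(B)\le18|\mu|$. Therefore $M_T(s)\le36|\mu|$.

We can now derive Theorem 1.1 from Theorems 1.3′ and 1.4(i), whose proofs do not use it.

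PROOF OF THEOREM 1.1. *The lower bound.* Suppose that $jT$ dominates $T'$ for every noise profile. A stochastic matrix cannot increase the largest likelihood ratio, so $j\,y(W)\ge y(W')$ for every profile.

If $\theta_u=\tanh J$, then
$$f_u(y)=\frac12\log\frac{\cosh(y+J)}{\cosh(y-J)},$$
which for $y\ge0$ differs from $\min\{J,y\}$ by at most $\frac12\log2$. Also $f_u(\infty)=J$. On the other hand, the maximum flow $F_v$ in the subtree rooted at $v$ satisfies
$$F_v=\sum_{v\to u}\min\{c_{|u|},F_u\},\qquad F_w=\infty\quad(w\in W),\tag{12}$$
where $|u|$ is the level of $u$. Take $\theta_k=\tanh(\lambda c_k)$ and let $\lambda\to\infty$. Comparing (4) with (12), we find that $y(W)/\lambda\to F(T,c)$ and $y(W')/\lambda\to F(T',c)$. Thus $jF(T,c)\ge F(T',c)$ for every $c$, that is, $j\ge\kappa(T,T')$.

*The upper bound.* Fix a noise profile and $s\ge1$. The function $\psi_v$ in (8) now depends only on the level $k$ of $v$, and is the same in both trees; call it $\psi_k$. Choose the capacities $c_1,\dots,c_n$ independently at random, with
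$$\mathbf P[c_k>t]=e^{-\psi_k(t)}.$$
We claim that the equilibrium flow $\mu$ of $T$ satisfies
$$|\mu|/e\le\mathbf EF(T,c)\le9|\mu|.\tag{13}$$

Call a leaf $w$ good if $\mu(w)>0$ and $c_{|v|}>\mu(v)$ for all $v\le w$. The restriction of $\mu$ to the good leaves defines a flow that obeys the capacities. A path meets each level once, so by (9) every leaf with $\mu(w)>0$ is good with probability $1/e$. This proves the left-hand inequality.

For the right-hand inequality, put $X_v:=\mathbf EF_v$ and $Y_v:=\mathbf E\min\{c_{|v|},F_v\}$. By (12), $X_v=\sum_{v\to u}Y_u$. The variable $F_v$ depends only on the capacities at deeper levels, so it is independent of $c_{|v|}$. Jensen's inequality gives
$$Y_v\le\mathbf E\min\{c_{|v|},X_v\}=\int_0^{X_v}e^{-\psi_v(t)}dt\le\int_0^{X_v}\frac{dt}{1+\psi_v(t)}.$$
With $t_0:=\psi_v^{-1}(1)$, we have $\psi_v(t)\ge t/t_0$ for $t\ge t_0$, so the first integral is at most $2t_0$. Lemma 3.1, with $A=W$ and $\nu=\mu$, completes the proof of (13).

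By (11) and (13),
$$M_T(s)/98\le\mathbf EF(T,c)\le162M_T(s),$$
and the same holds for $T'$ with the same random capacities. Therefore
$$M_{T'}(s)\le98\,\mathbf EF(T',c)\le98\,\kappa(T,T')\,\mathbf EF(T,c)\le15876\,\kappa(T,T')M_T(s).$$
This holds for every $s\ge1$. Since $M_{jT}=jM_T$, Theorem 1.4(i) shows that $jT$ dominates $T'$ whenever $j\ge15876K_0\kappa(T,T')$. $\square$

## 4. Tools from statistics

**4.1. Experiments.** An *experiment* $\mathcal E$ is a pair $(\mathbf P_+,\mathbf P_-)$ of probability measures on a common space. Domination is defined as before, with Markov kernels in place of stochastic matrices. Let $\mathcal E^\theta$ be the experiment with measures $\frac{1+\theta}2\mathbf P_\pm+\frac{1-\theta}2\mathbf P_\mp$. Domination is preserved by products and by the operation $\mathcal E\mapsto\mathcal E^\theta$.

In a noisy tree, let $\mathcal E_v$ consist of the two laws of the leaves below $v$, given $\sigma_v$. Then
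$$\mathcal E_v=\prod_{v\to u}\mathcal E_u^{\theta_u}.\tag{14}$$

The Rényi divergence
$$D_\alpha:=\frac1{\alpha-1}\log\int(d\mathbf P_+)^\alpha(d\mathbf P_-)^{1-\alpha}$$
is additive over products and cannot be increased by a Markov kernel. For a noisy tree it is continuous and nondecreasing in $\alpha$, and tends to $2\max h$ as $\alpha\to\infty$. See [18].

The next lemma is the basic step in the proof of Theorem 6.1 of [8], in the form noted at the end of that proof.

**LEMMA 4.1** ([8])**.** *Let $v\ne\rho$ be a vertex of a noisy tree, with its children divided into two nonempty groups. Replace $v$ by two vertices of bias $\theta_v$, both attached to the parent of $v$, each carrying one of the groups. The new noisy tree dominates the old one.*

**4.2. Blackwell's criteria.** A *test* is a measurable function $\varphi$ of the observation with values in $[-1,1]$. By [4], each of the following is equivalent to domination of $\mathcal E'$ by $\mathcal E$.

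1. Every pair $(\mathbf E'_+\varphi,\mathbf E'_-\varphi)$ attained by a test in $\mathcal E'$ is attained by a test in $\mathcal E$.
2. Under the uniform prior, every continuous convex function of the posterior mean has at least as large an expectation in $\mathcal E$ as in $\mathcal E'$.

For a noisy tree the posterior mean is $\tanh h$, and its law is symmetric. Put $H:=|h|$. In the second criterion it suffices to use even functions, so $T$ dominates $T'$ if and only if
$$\mathbf E(\tanh H-\tanh t)_+\ge\mathbf E(\tanh H'-\tanh t)_+\qquad\text{for all }t\ge0.\tag{15}$$

The law of $H$ is the same under $\mathbf P_+$ and $\mathbf P_-$. Under $\mathbf P_+$, given $H$, we have $h=\pm H$ with probabilities $e^{\pm H}/(2\cosh H)$. Consequently $\Delta=\mathbf E\tanh H$, and for $u\ge0$,
$$e^{-d_T(1)}=\mathbf E\operatorname{sech}H,\qquad\tfrac12\mathbf Ee^{uH}\le\mathbf E\cosh(uH)\le\mathbf E_+e^{uh}.\tag{16}$$

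## 5. Weighted votes: The lower bound in Theorem 1.3

We prove the first inequality in (11). Let $\mu$ be the equilibrium flow, put $x_v:=\mu(v)/\Theta_v$ and $\gamma:=1/8$, and define
$$L:=\gamma\sum_{w\in W}x_w\sigma_w,\qquad\Lambda(t):=\log\mathbf E_+e^{tL}.$$
Then $\mathbf E_+L=\gamma|\mu|$, and $\log\mathbf E_-e^L=\Lambda(-1)$ by symmetry. The flow condition reads
$$x_v=\sum_{v\to u}\theta_ux_u.\tag{17}$$

**LEMMA 5.1.**

(i) $\Lambda(1)-\Lambda(-1)\ge2(\gamma-\gamma^3)|\mu|$.

(ii) *The function $k(t):=\Lambda(t)-t\gamma|\mu|$ satisfies $0\le k(t)\le Vt^2$ for $|t|\le2$, where $V:=\gamma^2s|\mu|$.*

PROOF. (i) Let $L_v$ be the part of the sum $L$ coming from the leaves below $v$, and define $\tilde y_v$ by
$$e^{2\tilde y_v}=\frac{\mathbf E[e^{L_v}\mid\sigma_v=1]}{\mathbf E[e^{L_v}\mid\sigma_v=-1]}.$$
Then $\tilde y_w=\gamma x_w$ at the leaves, $\tilde y_v=\sum_{v\to u}f_u(\tilde y_u)$ elsewhere, and $2\tilde y_\rho=\Lambda(1)-\Lambda(-1)$. By (6), for $y\ge0$,
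$$\theta_uy(1-r_u\sinh^2y)\le f_u(y)\le\theta_uy .$$
The upper bound and (17) give $0\le\tilde y_v\le\gamma x_v$ for all $v$. Since $\sinh(\gamma x)\le\gamma\sinh x$, the lower bound then gives
$$\Theta_v\tilde y_v\ge\sum_{v\to u}\big[\Theta_u\tilde y_u-\gamma^3\mu(u)b_u(\mu(u))\big].$$
Summing over $v\notin W$ and using (10), we get $\tilde y_\rho\ge\gamma|\mu|-\gamma^3|\mu|$.

(ii) Jensen's inequality gives $k\ge0$. For $v\to u$, put $\xi_u:=\sigma_u-\theta_u\sigma_v$. By (17),
$$L=\gamma|\mu|\sigma_\rho+\gamma\sum_{u\ne\rho}x_u\xi_u .$$
Reveal the spins one at a time, parents before children. Given the earlier spins, $\xi_u$ has mean 0 and variance $r_u$, and $|\xi_u|\le2$. The conditional expectation of $e^{\lambda\xi_u}$ is therefore at most $1+\frac12r_u\lambda^2e^{2|\lambda|}$. For $|t|\le2$ we have $2|t|\gamma\le1/2$, so
$$k(t)\le\frac{t^2\gamma^2}2\sum_{u\ne\rho}r_ux_u^2e^{x_u/2}.\tag{18}$$

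Next we check that for all $x,z\ge0$,
$$ze^{x/2}\le2(e^z-1+\sinh^2x).\tag{19}$$
If $x\le1$, the left side is at most $2z$. If $x>1$, put $m:=\max\{x,z\}$. Then $ze^{x/2}\le me^{m/2}\le e^m-1$, and (19) follows because $e^x-1\le2\sinh x\le2\sinh^2x$.

Write $x_u^2=s\mu(u)z_u$, where $z_u:=\mu(u)/(s\Theta_u^2)$. By (8) and (19),
$$r_ux_u^2e^{x_u/2}\le2s\,\mu(u)\psi_u(\mu(u)).$$
Insert this in (18) and apply (10). $\square$

Now put $\alpha:=s/2$ and $t:=1-1/\alpha\in[-1,1)$. We use the variational inequality (cf. [2])
$$D_\alpha\ge\frac{\Lambda(t)}t-\Lambda(-1),\tag{20}$$
in which $\Lambda(t)/t$ means $\Lambda'(0)$ when $t=0$. For $\alpha>1$ it follows from Hölder's inequality in the form
$$\mathbf E_+e^{tL}=\mathbf E_-\big[e^{2h}e^{tL}\big]\le\big(\mathbf E_-e^{2\alpha h}\big)^{1/\alpha}\big(\mathbf E_-e^L\big)^t=e^{tD_\alpha+t\Lambda(-1)} .$$
For $\alpha<1$, use instead
$$e^{(\alpha-1)D_\alpha}=\sum\big(\mathbf P_+e^{tL}\big)^\alpha\big(\mathbf P_-e^L\big)^{1-\alpha}\le e^{\alpha\Lambda(t)+(1-\alpha)\Lambda(-1)},$$
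where the sum is over leaf configurations. The case $\alpha=1$ follows by taking a limit with $L$ fixed.

We claim that
$$\Lambda(1)-\frac{\Lambda(t)}t=k(1)-\frac{k(t)}t\le4V(1-t).$$
If $t\le0$, Lemma 5.1(ii) bounds the middle expression by $V+V|t|=V(1-t)$. If $0<t<1$, then $k(t)/t\ge k(t)$, and convexity gives
$$k(1)-k(t)\le(1-t)\big(k(2)-k(1)\big)\le4V(1-t).$$

Since $1-t=2/s$, we conclude from (20) and Lemma 5.1(i) that
$$2d_T(s)=D_\alpha\ge\big(2\gamma-2\gamma^3-8\gamma^2\big)|\mu|=\frac{31}{256}|\mu|\ge\frac{|\mu|}9 .\qquad\square$$

## 6. A Gaussian channel: The upper bound in Theorem 1.3

For $0\le p<\infty$, let $\mathcal G(p)$ be the experiment consisting of the normal laws with means $\pm\sqrt{2p}$ and variance 1. Let $\mathcal G(\infty)$ reveal the spin exactly. By sufficiency, $\mathcal G(p)\times\mathcal G(p')$ is equivalent to $\mathcal G(p+p')$. Also, $D_\alpha(\mathcal G(p))=4\alpha p$.

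**PROPOSITION 6.1.** *Every noisy tree is dominated by $\mathcal G(\pi(W))$.*

PROOF. By (4), (5), (14) and induction from the leaves, it suffices to show that $\mathcal G(p)^\theta$ is dominated by $\mathcal G(p')$ when
$$1-e^{-p'}=\theta^2(1-e^{-p}).$$

Let $G(x):=2\mathbf P[Z\le x]-1$, with $Z$ standard normal. By the Neyman–Pearson lemma, a pair $(a,b)$ with $-1<b<a<1$ is attained by a test in $\mathcal G(p)$ if and only if
$$G^{-1}(a)-G^{-1}(b)\le2\sqrt{2p}.$$
Suppose that a test attains $(z+\ell,z-\ell)$ in $\mathcal G(p)$. In $\mathcal G(p)^\theta$ it attains $(z+\theta\ell,z-\theta\ell)$, and we must attain this pair in $\mathcal G(p')$. A constant test does so if $\ell=0$. After changing the sign of the test if necessary, we may therefore assume that $\ell>0$.

For $\tau\in(0,1)$, define $m=m(\tau)$ and $x=x(\tau)>0$ by $G(m\pm x)=z\pm\tau\ell$. Differentiation gives
$$\begin{aligned}\tau\frac{dx}{d\tau}&=\frac{G(m+x)-G(m-x)}4\Big(\frac1{G'(m+x)}+\frac1{G'(m-x)}\Big)\\&=\frac12\int_0^{2x}e^{xt-t^2/2}\cosh(mt)\,dt\ \ge\ \int_0^xe^{(x^2-t^2)/2}\,dt .\end{aligned}$$
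The last integrand is decreasing, so its integral against $x-2t$ over $[0,x]$ is nonnegative. Hence $P(\tau):=x(\tau)^2/2$ satisfies
$$\tau P'(\tau)\ge\int_0^x2t\,e^{(x^2-t^2)/2}\,dt=2\big(e^{P(\tau)}-1\big).$$
This says that $\tau^{-2}(1-e^{-P(\tau)})$ is nondecreasing. Its limit as $\tau\uparrow1$ is at most $1-e^{-p}$, also when $p=\infty$. Thus $P(\theta)\le p'$, and the required pair is attained in $\mathcal G(p')$. $\square$

To prove the middle inequality in (11), partition $W$ into sets $A$ and $B$. Visit the nonroot internal vertices in order of decreasing depth. Whenever a vertex has leaves of both sets below it, split it by Lemma 4.1 so as to separate them. This is possible because, at that time, each of its children has leaves of only one set below it.

The final tree dominates $T$. It consists of the subtree $T_A$ spanned by $\{\rho\}\cup A$ and the subtree $T_B$ spanned by $\{\rho\}\cup B$, joined only at the root. Proposition 6.1 gives $D_{s/2}(T_A)\le2s\pi(A)$. Moreover $D_{s/2}(T_B)\le D_\infty(T_B)=2y(B)$. Therefore
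$$d_T(s)\le s\pi(A)+y(B).$$
Minimizing over partitions completes the proof of Theorems 1.3′ and 1.3. $\square$

## 7. From divergences to domination: Proof of Theorem 1.4

Put $C_0:=648$. Since $M_T(s)/s$ is nonincreasing, Theorem 1.3 implies the growth condition
$$d_T(s')\le C_0\frac{s'}s\,d_T(s)\qquad(1\le s\le s').\tag{21}$$

**LEMMA 7.1.** *There is an absolute constant $K_1$ such that if noisy trees $T,T'$ satisfy $d_T(s)\ge K_1d_{T'}(s)$ for all $s\ge1$, then $T$ dominates $T'$.*

PROOF. Set
$$C_1:=12C_0,\qquad Q:=12e^{(4C_0+1)C_1},\qquad K_1:=C_0Q^2 .$$
Write $\beta:=d_T(1)$ and $\beta':=d_{T'}(1)$. Fix $t\ge0$. We verify (15).

*Case 1: $\beta\ge4$ and $t\le\beta/4$.* We use the identity $(x-b)_+=1-b-\min\{1-x,1-b\}$. By (16),
$$\mathbf E\min\{1-\tanh H,\,1-\tanh t\}\le\mathbf E\operatorname{sech}H=e^{-\beta}.$$
For $T'$, bound the minimum from below by the product. Since $1-\tanh t\ge e^{-2t}$ and $1-\tanh H'\ge\frac12\operatorname{sech}^2H'$, Jensen's inequality gives
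$$\mathbf E\min\{1-\tanh H',\,1-\tanh t\}\ge\tfrac12e^{-2t-2\beta'}\ge e^{-\beta}.$$
The last step uses $\beta'\le\beta/8$. This proves (15).

*Case 2: $\beta<4$ or $t>\beta/4$.* Letting $s\to\infty$ in the hypothesis gives $\max H'\le K_1^{-1}\max H$. If $\max H\le4t$, the right side of (15) therefore vanishes. Otherwise there is a least $u\ge1$ such that
$$\delta:=d_T(u+2)\ge4t\qquad\text{and}\qquad p:=u\delta\ge2 .$$
We claim that
$$p\le C_1\qquad\text{or}\qquad ut\ge p/C_1.\tag{22}$$
If $u>1$, then $p=2$ or $\delta=4t$ by continuity, and (22) follows. If $u=1$, then $p=\delta\le3C_0\beta$ by (21), and (22) follows from the assumption of Case 2.

By (1) and (21), $\mathbf E_+e^{uh}=e^p$ and $\mathbf E_+e^{2uh}\le e^{4C_0p}$. The Paley–Zygmund inequality yields
$$\mathbf P_+\big[e^{uh}>e^p/2\big]\ge\tfrac14e^{2p-4C_0p}\ge e^{-4C_0p}.$$
On this event $H>\delta/2$, so $H-t\ge\delta/4\ge1/(2u)$. Hence
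$$\mathbf E\min\{(H-t)_+,1\}\ge\frac{e^{-4C_0p}}{2u}.\tag{23}$$

For $T'$, the hypothesis and (21) give $d_{T'}(Qu+2)\le C_0Q\delta/K_1=\delta/Q$. By (16), $\mathbf Ee^{QuH'}\le2e^p$. Using $x_+\le e^{Qux}/(Qu)$, we obtain
$$\mathbf E(H'-t)_+\le\frac{2e^{p-Qut}}{Qu}.\tag{24}$$

Finally, for $x\ge0$ the ratio
$$\frac{\tanh(t+x)-\tanh t}{\operatorname{sech}^2t}=\frac{\tanh x}{1+\tanh t\tanh x}$$
lies between $\frac13\min\{x,1\}$ and $x$. So (15) follows from (23) and (24), provided that
$$Q\ge12\exp\big((4C_0+1)p-Qut\big).$$
Under the first alternative in (22), this holds by the definition of $Q$. Under the second, the exponent is nonpositive because $Q\ge(4C_0+1)C_1$. $\square$

PROOF OF THEOREM 1.4(i). If $T$ dominates $T'$, then $M_{T'}\le C_0d_{T'}\le C_0d_T\le C_0M_T$. Conversely, take $K_0:=C_0K_1$. If $M_T\ge K_0M_{T'}$, then $d_T\ge K_1d_{T'}$ by Theorem 1.3, and Lemma 7.1 applies. $\square$

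For part (ii), put $m_s(t):=\min\{st^2,t\}$. A single edge of bias $\theta\le1/2$ satisfies
$$m_s(\theta)\le M_{\rm edge}(s)=\min\{-s\log(1-\theta^2),\ \operatorname{artanh}\theta\}\le2m_s(\theta).\tag{25}$$

**LEMMA 7.2.** *There is an absolute constant $C_2$ such that $m_s\big(\sqrt{M_T(1)}\big)\le C_2M_T(s)$ for every noisy tree and all $s\ge1$.*

PROOF. If $M_T(1)\ge1$, this follows from the monotonicity of $M_T$. Otherwise $\beta:=d_T(1)$ lies in $(0,1)$; put $u:=\beta^{-1/2}$. By (16) and Jensen's inequality, $\beta\le\mathbf E\log\cosh H\le\mathbf EH^2/2$. Therefore
$$\mathbf E_+e^{uh}\ge\mathbf E\cosh(uH)\ge1+u^2\beta=2,$$
so $M_T(3u)\ge d_T(u+2)\ge(\log2)/u$. The monotonicity of $M_T(s)$ and of $M_T(s)/s$ now gives
$$M_T(s)\ge\min\Big\{\frac s{3u},1\Big\}\frac{\log2}u\ge\frac{\log2}3\,m_s(\sqrt\beta).$$
To conclude, use $\beta\ge M_T(1)/C_0$. $\square$

PROOF OF THEOREM 1.4(ii). Extend $M_T$ to $[0,1]$ by $M_T(s):=sM_T(1)$. By (2), the extended function is concave, nondecreasing, piecewise linear and eventually constant. Its breakpoints $s_1,\dots,s_J$ are all at least 1. It can therefore be written as
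$$M_T(s)=\sum_{j=1}^Jn_j\,m_s(1/s_j)$$
with real coefficients $n_j>0$. It remains to round these coefficients.

Let $\tau:(0,\infty)\to[0,1]$ be the nonincreasing step function that takes the value $1/s_j$ on an interval of length $n_j$, and vanishes afterwards. Then $M_T(s)=\int_0^\infty m_s(\tau(x))\,dx$. Put
$$\tau_0:=\Big(\int_0^1\tau(x)^2dx\Big)^{1/2},\qquad\tau_i:=\tau(i)\quad(i\ge1).$$
By Cauchy–Schwarz, $\int_0^1m_s(\tau(x))\,dx\le m_s(\tau_0)$. By monotonicity,
$$\int_1^\infty m_s(\tau(x))\,dx\le\sum_{i\ge1}m_s(\tau_i)\le M_T(s).$$
Also $\tau_0^2\le M_T(1)$, so Lemma 7.2 bounds $m_s(\tau_0)$. Altogether, for $s\ge1$,
$$M_T(s)\le\sum_{i\ge0}m_s(\tau_i)\le(1+C_2)M_T(s).$$

Let $S_0$ be the star whose biases are the nonzero numbers $\tau_i/2$. By (25) and additivity,
$$M_T/4\le M_{S_0}\le(1+C_2)M_T .$$
By part (i), the star $S:=\lceil4K_0\rceil S_0$ dominates $T$, and $jT$ dominates $S$ once $j\ge K_0\lceil4K_0\rceil(1+C_2)$. $\square$

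PROOF OF COROLLARY 1.5. The left-hand inequality follows from (3) and Cauchy–Schwarz.

Since $\sinh^2t\le e^{2t}-1$, formulas (5) and (6) give $g_u(2y)\le2f_u(y)$. By induction, $\pi(B)\le2y(B)$ for every $B\subset W$. Harris' inequality gives $\pi(W)\le\pi(A)+\pi(W\setminus A)$. Hence $M_T(1)\ge\pi(W)/2$, and $\beta:=d_T(1)\ge\pi(W)/(2C_0)$.

If $\beta\ge2$, then by (16),
$$1-\Delta^2\le2\mathbf E(1-\tanh H)\le2e^{-\beta}\le e^{-\beta/2}\le q^{1/(4C_0)} .$$

If $\beta<2$, then $M_T(1)<2C_0$. By (25), Lemma 7.2 and Theorem 1.4(i), $T$ dominates a single edge of bias $\eta_1\sqrt{M_T(1)}$, for a sufficiently small absolute constant $\eta_1>0$. Thus $\Delta^2\ge\eta_1^2\pi(W)/2$, and $1-\Delta^2\le e^{-\Delta^2}\le q^{\eta_1^2/2}$. $\square$

## 8. A comparison of the two orders: Proof of Theorem 1.2

Write $[n_1,\dots,n_j]$ for the tree of height 2 whose first-level vertices have $n_1,\dots,n_j$ children.

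PROOF OF (i). We extend an argument used at height 2 in [15], Proposition 6. Given capacities $c$ and $\lambda>0$, take $\mathcal B:=\prod_k(e^{-\lambda c_k},1]$.

No path of $T$ has its labels in $\mathcal B$ precisely when the vertices $v$ with label at most $e^{-\lambda c_{|v|}}$ separate the root from the leaves. By the max-flow min-cut theorem, the probability of this event lies between $e^{-\lambda F(T,c)}$ and $2^{|T|}e^{-\lambda F(T,c)}$, where $|T|$ is the number of vertices. The same holds for $T'$. Letting $\lambda\to\infty$, we see that path domination forces $F(T,c)\ge F(T',c)$. Thus $\kappa(T,T')\le1$, and Theorem 1.1 applies. $\square$

PROOF OF (ii). Take $T=[2,2,2]$ and $T'=[3,2,1]$. Their levels have equal sizes and $T$ is spherically symmetric, so $T$ path-dominates $T'$ by [15], Theorem 1. Let the noise profile be $(\theta,\delta)$. We show that
$$\Delta(T')-\Delta(T)\ge\tfrac1{16}\,\theta(1-\theta^2)\,\delta^3(1-\delta^2)>0.\tag{26}$$

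Let $\Sigma$ be the sum of the six leaf spins, and let $e_j$ be their $j$th elementary symmetric polynomial. With $\operatorname{sgn}0=0$,
$$\operatorname{sgn}\Sigma=\tfrac1{16}(5e_1-e_3+e_5).$$
Indeed, both sides are odd and symmetric, and at $\Sigma=6,4,2$ the triple $(e_1,e_3,e_5)$ equals $(6,20,6)$, $(4,0,-4)$ and $(2,-4,2)$, respectively.

For a set $A$ of leaves of odd size,
$$\mathbf E\Big[\sigma_\rho\prod_{w\in A}\sigma_w\Big]=\delta^{|A|}\theta^{o(A)},$$
where $o(A)\in\{1,3\}$ counts the first-level vertices with an odd number of children in $A$. In $T$, we have $o(A)=3$ for eight sets of size 3 and no sets of size 5. In $T'$, the corresponding numbers are six and two. Hence
$$\mathbf E'[\sigma_\rho\operatorname{sgn}\Sigma]-\mathbf E[\sigma_\rho\operatorname{sgn}\Sigma]=-\tfrac18\,\theta(1-\theta^2)\,\delta^3(1+\delta^2).\tag{27}$$

In $T$, each first-level vertex contributes to $h$ the same positive multiple of the sum of its two leaves. So $h$ is proportional to $\Sigma$, and $\Delta(T)=\mathbf E[\sigma_\rho\operatorname{sgn}\Sigma]$.

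In $T'$, one can gain by breaking ties. For the configuration $\xi=(+++,\,--,\,-)$,
$$\mathbf P'_\pm(\xi)=\tfrac1{64}\big(1+3\delta^2\pm\theta(3\delta+\delta^3)\big)\big(1+\delta^2\mp2\theta\delta\big)\big(1\mp\theta\delta\big).$$
The difference of these two probabilities is an odd cubic in $\theta$ that vanishes at $\theta=1$. Reading off its leading coefficient, we find
$$\mathbf P'_-(\xi)-\mathbf P'_+(\xi)=\tfrac1{16}\,\theta(1-\theta^2)\,\delta^3(3+\delta^2).\tag{28}$$
Change the test $\operatorname{sgn}\Sigma$ so that it equals $-1$ at $\xi$ and $+1$ at $-\xi$. This raises its correlation with $\sigma_\rho$ by the amount (28). Adding (27) and (28) gives (26). $\square$

PROOF OF (iii). Fix an integer $m>5j$. Let the root of $T$ have two children $v_1$ and $v_2$. The vertex $v_1$ has one child, which has $m^2$ children. The vertex $v_2$ has $m$ children, each of which has one child. Form $T'$ by identifying $v_1$ with $v_2$. By Lemma 4.1, $T$ dominates $T'$ for every noise profile.

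Let
$$\mathcal B:=\{x_1\le\tfrac12,\ x_2\le\tfrac12\}\cup\{x_1>\tfrac12,\ x_3\le\tfrac1m\}\subset[0,1]^3 .$$
Conditioning on the single first-level label shows that $T'$ has no path in $\mathcal B$ with probability at most
$$\max\{2^{-m},(1-1/m)^{m^2}\}=2^{-m}.$$

In $T$ there is no such path if the following two independent events occur:

- $v_1$ has label at most $1/2$, and its child has label above $1/2$;
- $v_2$ has label above $1/2$, and its $m$ leaves have labels above $1/m$.

Their probabilities are $1/4$ and $\frac12(1-1/m)^m\ge1/8$. Thus $jT$ has no path in $\mathcal B$ with probability at least $2^{-5j}>2^{-m}$, so it does not path-dominate $T'$. $\square$

Our last example shows that maximum flows do not determine even the asymptotic number of copies.

**EXAMPLE 8.1.** Let the root of $T$ have two children, carrying the subtrees $[3,1,1]$ and $[2,2]$. Build $T'$ in the same way from $[2,1,1]$ and $[3,2]$.

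Normalize $c_3=1$, so that the subtree $[n_1,\dots,n_j]$ has maximum flow $\sum_i\min\{c_2,n_i\}$. For $c_2\le2$, the flow of $[3,1,1]$ equals that of $[2,1,1]$, and the flow of $[2,2]$ equals that of $[3,2]$. For $c_2\ge2$, the opposite pairing gives equal flows. So $F(T,c)=F(T',c)$ for all $c$.

Fix a noise profile. Let $f_k$ be the function (6) at level $k$, and put $z_i:=f_2(i\operatorname{artanh}\theta_3)$. Then
$$y(W)=f_1(z_3+2z_1)+f_1(2z_2),\qquad y(W')=f_1(z_2+2z_1)+f_1(z_3+z_2).$$
The two pairs of arguments have the same sum. Since $z_3>z_2$ and $2z_1>z_2$, the argument $z_3+2z_1$ is strictly the largest of the four. Strict concavity of $f_1$ gives $y(W')=(1+\epsilon)y(W)$ for some $\epsilon>0$. Comparing largest likelihood ratios, we obtain, for every $j$,
$$N(T,jT')\ge(1+\epsilon)j,\qquad\text{while}\qquad\kappa(T,jT')=j .$$

## 9. Concluding remarks and unsolved problems

*Flows determine conductance.* The proof of (13) works for any admissible functions $\psi_k$. With $\psi_k(t)=R_kt$, the equilibrium flow is the current for unit voltage. Hence, if $F(T',c)\le F(T,c)$ for all $c$, the effective conductance of $T'$ is at most $9e$ times that of $T$, for all level-dependent resistances $R_k$. In [8], conductance gives the lower bound and a maximum flow gives the upper bound. By (13), the gap between these two quantities reduces to a constant once the level capacities are suitably randomized.

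*The best constant.* The optimal number of copies in Theorem 1.2(i) is at least 2. Do two copies always suffice? If $T$ path-dominates $T'$, do $(1+o(1))j$ copies of $T$ dominate $j$ copies of $T'$, for each fixed noise profile? Example 8.1 shows that a proof of the latter would have to use more than maximum flows.

*More than two colors.* Theorem 1.1 does not extend to the Potts model with many colors. Mossel [13] showed that there, reconstruction on a $b$-ary tree can be possible although $b\lambda^2<1$, where $\lambda$ is the second eigenvalue of the channel. The stringy tree of height $n$ then carries mutual information $O((b\lambda^2)^n)$. So no bounded number of its copies dominates the $b$-ary tree at all heights, although $\kappa=1$. For which Markov chains does the flow criterion hold?

*Efficient simulation.* The channel behind Theorem 6.1 of [8] is an explicit composition of local moves. Ours is obtained from Blackwell's criterion. Can the leaves of $T'$ be generated from those of $KT$ in polynomial time whenever $\kappa(T,T')\le1$?
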